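# A short proof of consistency for the factor analysis-based estimator in high dimensional mean–variance optimization

Claude

*Autonomous unpublished manuscript*

*AMS subject classification:* 62H12

*Keywords:* Factor model; Inverse covariance matrix; Adaptive thresholding; Mean–variance optimization

**Abstract.** A short proof is given of the convergence rates of Chen, Huang and Pan for a factor analysis-based estimator of a large inverse covariance matrix. The setting is theirs: $n$ i.i.d. observations of dimension $p$ with $n/p^2\to0$, a fixed number of strong latent factors, a well-conditioned and approximately sparse error covariance matrix, and a sufficiently large threshold constant. The proof compares two orthogonal projections and needs no rotation matrix, random matrix theory or Woodbury expansion. For $p\le n^\gamma$, it requires two moments of the factors and more than $4\gamma+4$ moments of the errors. For $\gamma>1$, an example shows that the latter exponent cannot be lowered.

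## 1. Introduction

The mean–variance (MV) portfolio of Markowitz [17] depends on the covariance matrix $\Sigma_y$ of the asset returns through its inverse. When the number of assets $p$ is comparable to the sample size $n$, inverting the sample covariance matrix is unreliable, and for $p\ge n$ it is impossible. A common remedy is to assume that a few factors explain most of the dependence. Fan, Fan and Lv [10] and Fan, Liao and Mincheva [11] studied this approach for observed factors.

For latent factors, one keeps the leading principal components and thresholds the covariance matrix of the residuals. Fan, Liao and Mincheva [12] analyzed this estimator under exponential-type tails. Chen, Huang and Pan [7] obtained a spectral norm rate for its inverse under moment conditions and applied it to the MV problem. Their proof aligns the estimated loadings and factors with the true ones by a random matrix, whose inverse must also be controlled. It draws on a moderate deviation theorem and on limit theorems for the largest eigenvalue of a sample covariance matrix, and ends with a six-term expansion of the Sherman–Morrison–Woodbury formula.

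Several later works simplify parts of this theory. Bai and Ng [1] shortened the analysis of estimated factors and loadings by using alternative rotation matrices. Fan, Liu and Wang [13] reduced the covariance problem to entrywise bounds for pilot estimators of $\Sigma_y$ and of its leading eigenvalues and eigenvectors. Fan, Wang and Zhong [15] obtained the eigenvector bounds from a deterministic perturbation theorem; see also [14]. Habibnia and Kazemzadeh [16] recently gave entrywise bounds in terms of the leading subspace, allowing tied eigenvalues. These reductions start from an estimator of $\Sigma_y$ with entrywise error of order $\sqrt{\log p/n}$. In the setting of [7] the sample covariance matrix need not be that accurate, because the factors have only two moments.

This paper proves the three theorems of [7] directly. The argument rests on two observations. First, the residuals depend on the principal components only through one projection, and a crude row-wise bound on that projection suffices, because its error enters the residual covariances only in products of two small terms. Second, up to an error of order $1/p$, the inverse of $\Sigma_y$ depends on the common component only through its range. Thus the loadings, the factors, their covariance matrix and the individual eigenpairs never have to be compared with their estimates. Beyond elementary facts, we use only the inequalities of Weyl, Bernstein and Marcinkiewicz–Zygmund.

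Section 2 describes the model and the estimator, states the results and relates them to earlier work. All proofs are in the Appendix. Since the estimator is unchanged, we refer to [7] for simulations and a case study.

## 2. Model and estimation method

Let the returns have mean $\mu$ and covariance matrix $\Sigma_y$, and let $\mathbf 1_p$ be the vector of ones. The MV problem is to maximize $w^\top\mu$ subject to $w^\top\mathbf 1_p\le1$ and $w^\top\Sigma_yw\le\sigma_0^2$. Its optimal value is an explicit function of $\sigma_0$ and

$$\mu^\top\Sigma_y^{-1}\mu,\qquad \mu^\top\Sigma_y^{-1}\mathbf 1_p,\qquad \mathbf 1_p^\top\Sigma_y^{-1}\mathbf 1_p; \tag{2.1}$$

see [7, Section 2].

For a matrix $X$, we write $\|X\|$ for the spectral norm, $\|X\|_F$ for the Frobenius norm, $\|X\|_{\max}$ for the largest absolute entry and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row. The Moore–Penrose inverse is $X^+$. The letters $c,C$ denote positive constants that do not depend on $n$ and may vary between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

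### 2.1. The factor model

The observations are

$$y_t=\mu+B^\top f_t+u_t,\qquad t=1,\dots,n,$$

where $B$ is a $K\times p$ matrix of loadings, and the factors $f_t$ and errors $u_t=(u_{1t},\dots,u_{pt})^\top$ are unobserved and independent. Their covariance matrices are $\Sigma_f$ and $\Sigma_u=(\sigma_{ij})$, so that $\Sigma_y=B^\top\Sigma_fB+\Sigma_u$. Put

$$\rho=\sqrt{\frac{\log p}{n}},\qquad \varepsilon=\frac1{\sqrt p}+\rho .$$

Following [7], a positive definite matrix $\Sigma_u$ belongs to the class $\mathbb U_p(M,\kappa)$ if, for every $i$,

$$\varepsilon\sum_{j=1}^p I(|\sigma_{ij}|>M\varepsilon)\le\kappa,\qquad \sum_{j=1}^p|\sigma_{ij}|\,I(|\sigma_{ij}|\le M\varepsilon)\le\kappa .$$

We use this condition only through its consequence

$$\max_{i\le p}\sum_{j=1}^p\min(|\sigma_{ij}|,\varepsilon)\le2\kappa. \tag{2.2}$$

### 2.2. The factor analysis-based estimator

Let $Y,F,U$ have columns $y_t,f_t,u_t$. Subtracting the sample means $\bar y,\bar f,\bar u$ from the columns gives $Y_*,F_*,U_*$, with $Y_*=B^\top F_*+U_*$. Let $\widehat P$ be the orthogonal projection onto the span of $K$ leading eigenvectors of $S=Y_*Y_*^\top/n$. Its target is $P=B^\top(BB^\top)^{-1}B$. Define

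$$\widehat U=(\widehat u_{it})=(I-\widehat P)Y_*,\qquad \widehat\Sigma_u=(\widehat\sigma_{ij})=\frac1n\widehat U\widehat U^\top,\qquad \widehat\theta_{ij}=\frac1n\sum_{t=1}^n(\widehat u_{it}\widehat u_{jt}-\widehat\sigma_{ij})^2 .$$

Adaptive thresholding [4] with a constant $\varpi>0$ gives

$$\widehat\Sigma_u^\tau=(\widehat\sigma_{ij}^\tau),\qquad \widehat\sigma^\tau_{ij}=\widehat\sigma_{ij}\,I\big(|\widehat\sigma_{ij}|\ge\varpi\varepsilon\,\widehat\theta_{ij}^{1/2}\big),\qquad \widehat\Sigma_y=\widehat PS\widehat P+\widehat\Sigma_u^\tau .$$

This is the estimator of [7]. Indeed, the loadings $\widehat B$ and factors $\widehat F=\widehat BY_*/p$ used there satisfy $\widehat B^\top\widehat B=p\widehat P$. Hence $\widehat B^\top\widehat F=\widehat PY_*$ and $\widehat B^\top(\widehat F\widehat F^\top/n)\widehat B=\widehat PS\widehat P$.

### 2.3. Asymptotic theory

In the following assumptions, $\gamma,q,M,c_0,c_1,c_2$ are positive constants.

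**Assumption A.** $K$ is fixed and known, $p\le n^\gamma$ and $n/p^2\to0$.

**Assumption B.** The $u_t$ are i.i.d. with mean zero, and $\max_iE|u_{it}|^q\le c_1$ with $q>4\gamma+4$. The eigenvalues of $\Sigma_u$ and the variances $\theta_{ij}=\operatorname{var}(u_{it}u_{jt})$ lie in $[c_0,c_1]$. Moreover, $\Sigma_u\in\mathbb U_p(M,\kappa)$ with $\varepsilon\le\kappa=\kappa(p,n)\to0$.

**Assumption C.** $B$ is deterministic, $\|B\|_{\max}\le c_2$ and $\lambda_{\min}(BB^\top/p)\ge c_0$.

**Assumption D.** The $f_t$ form one i.i.d. sequence, independent of the errors, with mean zero and a finite covariance matrix satisfying $\lambda_{\min}(\Sigma_f)\ge c_0$.

Remark 2.1 compares these assumptions with those printed in [7]. The next lemma contains all that we need about principal components.

**Lemma 2.1.** *Under Assumptions A–D,*

(i) *w.h.p., $\|\widehat P-P\|\le C\varepsilon$ and the $K$ largest eigenvalues of $S$ are at least $cp$;*

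(ii) *w.h.p., $\|\widehat\Sigma_u-\Sigma_u\|_{\max}\le C\varepsilon$;*

(iii) *$\max_{i,j}|\widehat\theta_{ij}-\theta_{ij}|\to0$ in probability.*

Parts (ii) and (iii) give the rate for the error covariance matrix.

**Theorem 2.1.** *Under Assumptions A–D, there is a constant $\varpi_0$ such that, for each fixed $\varpi\ge\varpi_0$ and some constant $C$,*

$$\Pr\big(\|\widehat\Sigma_u^\tau-\Sigma_u\|\le C\kappa\big)\to1 .$$

Together with part (i), this yields the main result.

**Theorem 2.2.** *Under Assumptions A–D, for each fixed $\varpi\ge\varpi_0$, the matrix $\widehat\Sigma_y$ is positive definite w.h.p. and, for some constant $C$,*

$$\Pr\big(\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|\le C\kappa\big)\to1 .$$

After division by $p$, the quantities in (2.1) are estimated at the same rate.

**Theorem 2.3.** *Under the conditions of Theorem 2.2, suppose that $\|\mu\|^2=O(p)$. Then w.h.p. each of*

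$$\big|\bar y^\top\widehat\Sigma_y^{-1}\bar y-\mu^\top\Sigma_y^{-1}\mu\big|,\qquad \big|\bar y^\top\widehat\Sigma_y^{-1}\mathbf 1_p-\mu^\top\Sigma_y^{-1}\mathbf 1_p\big|,\qquad \big|\mathbf 1_p^\top\widehat\Sigma_y^{-1}\mathbf 1_p-\mathbf 1_p^\top\Sigma_y^{-1}\mathbf 1_p\big|$$

*is at most $Cp\kappa$.*

The last result plays no part in the proofs of the theorems. It shows that their moment exponent cannot be lowered.

**Proposition 2.1.** *Let $\gamma>1$ and $0<q<4\gamma+4$. There is a model satisfying Assumptions A–D, apart from the inequality $q>4\gamma+4$, in which the probabilities in Theorems 2.1 and 2.2 tend to zero for all fixed $\varpi$ and $C$.*

**Remark 2.1.** Theorems 2.1–2.3 correspond to the theorems with the same numbers in [7]. Three points about the hypotheses need comment.

First, the growth condition is printed in [7] as $\sqrt{\log p/\log n}\le\alpha$, but it is explained there, and used in the proof of their Lemma A.2, as $p\le n^\alpha$. The errors are assumed to have more than $8\alpha+8$ moments. Our assumptions with $\gamma=\alpha$ are therefore weaker. Read literally, the printed condition means $\gamma=\alpha^2$, and the moment conditions of [7] amount to a bounded moment of some order $q>16\alpha+8$ (take $i=j$ in their condition on products). Our theorems cover this reading too when $16\alpha+8\ge4\alpha^2+4$, that is, when $\alpha\le2+\sqrt5$. For every larger $\alpha$, Proposition 2.1 shows that the literal versions of Theorems 2.1 and 2.2 are false.

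Second, Assumption B of [7] denotes $\operatorname{var}(u_{it}u_{jt})$ by $\sigma_{ij}$. We write $\theta_{ij}$ to distinguish it from the entries of $\Sigma_u$.

Third, we have made explicit three conditions that [7] uses within its proofs. The constant $\varpi$ is sufficiently large. The factors form a single i.i.d. sequence, to which the law of large numbers applies. In Theorem 2.3, $\|\mu\|^2/p$ is bounded.

**Remark 2.2.** Several steps below are borrowed. Truncation followed by Bernstein's inequality, with the exponent $4\gamma+4$, is used for directly observed data by Cai and Liu [4]. Lemma A.2 is the argument of Davis and Kahan [9] read row by row; more general bounds of this kind are in [6,15]. The passage from second to fourth empirical moments by means of $n/p^2\to0$ comes from [7]. The thresholding argument is standard [2,5]. It is familiar that $\Sigma_y^{-1}$ is small on the loading space [10,12], and [16] discusses the stability of residuals under subspace errors. Our simplification lies in the use of identity (A.6), which replaces the analysis of loadings and factors, and in Lemma A.3, which replaces the Woodbury expansion.

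## Appendix

We use two classical inequalities for independent random variables $X_1,\dots,X_n$. Bernstein's inequality [3, Section 2.8] implies that, if $|X_t|\le h$ and $EX_t^2\le s^2$, then for $x>0$,

$$\Pr\Big(\Big|\frac1n\sum_t(X_t-EX_t)\Big|>s\sqrt{\frac{2x}n}+\frac{hx}n\Big)\le2e^{-x}. \tag{A.1}$$

The Marcinkiewicz–Zygmund inequality [8, Section 10.3], followed by Minkowski's inequality, gives for centered $X_t$ and $q\ge2$

$$E\Big|\sum_tX_t\Big|^q\le C_q\Big(\sum_t(E|X_t|^q)^{2/q}\Big)^{q/2}. \tag{A.2}$$

Weyl's inequality states that a symmetric perturbation $\Delta$ moves each ordered eigenvalue of a symmetric matrix by at most $\|\Delta\|$. We also use, without further mention, the immediate bounds

$$\|XZ\|_{2,\infty}\le\|X\|_{2,\infty}\|Z\|,\qquad \|XZ^\top\|_{\max}\le\|X\|_{2,\infty}\|Z\|_{2,\infty}.$$

Write $S_f=F_*F_*^\top/n$, $S_u=U_*U_*^\top/n$ and $R=U_*F_*^\top/n=UF_*^\top/n$.

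**Lemma A.1.** *Under Assumptions A–D,*

(i) *$\max_{i,j}\big|n^{-1}\sum_t(u_{it}u_{jt})^k-E(u_{i1}u_{j1})^k\big|$ is at most $C\rho$ w.h.p. for $k=1$, and is $o_P(1)$ for $k=2$;*

(ii) *$\|\bar u\|_{\max}+\|R\|_{\max}=o_P(n^{-1/4})$;*

(iii) *$\|PU_*\|=O_P(\sqrt n)$, and w.h.p. both $\|R\|$ and $\|\bar y-\mu\|$ are at most $\sqrt p\,\rho$.*

**Proof.** (i) Take $b=n^\beta$ with $(1+\gamma)/q<\beta<1/4$. Then $npb^{-q}\to0$ and $b^2\rho\to0$. By Markov's inequality, w.h.p. every $u_{it}$ equals $v_{it}=u_{it}I(|u_{it}|\le b)$. With $m=\max(|u_{it}|,|u_{jt}|)$,

$$|E(u_{it}u_{jt})^k-E(v_{it}v_{jt})^k|\le E\,m^{2k}I(m>b)\le2c_1b^{2k-q}\le Cb^{2k}\rho^2 .$$

Apply (A.1) to $(v_{it}v_{jt})^k$ with $h=b^{2k}$, $s=Cb^{2k-2}$ and $x=3\log p$. A union bound over the $p^2$ pairs shows that w.h.p. the maximum in (i) is at most

$$C(b^{2k-2}\rho+b^{2k}\rho^2)\le Cb^{2k-2}\rho .$$

(ii) For deterministic weights $a_t$, (A.2) gives

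$$E\max_i\Big|\frac1n\sum_ta_tu_{it}\Big|^q\le Cp\,n^{-q/2}\Big(\frac1n\sum_ta_t^2\Big)^{q/2}.$$

Take $a_t=1$ and then, conditionally on $F$, each row of $F_*$. Since $\operatorname{tr}S_f=O_P(1)$, both norms are $O_P(p^{1/q}n^{-1/2})$. This is $o_P(n^{-1/4})$ because $q>4\gamma$.

(iii) Apply Markov's inequality, and the fact that $\log p\to\infty$, to

$$E\|PU_*\|_F^2\le n\operatorname{tr}(P\Sigma_u)\le Cn,\qquad E\|R\|_F^2\le\frac{\operatorname{tr}\Sigma_u\operatorname{tr}\Sigma_f}n\le\frac{Cp}n,\qquad E\|\bar y-\mu\|^2=\frac{\operatorname{tr}\Sigma_y}n\le\frac{Cp}n.\quad\square$$

The other two auxiliary lemmas are deterministic.

**Lemma A.2.** *Let $A$ and $S=A+\Delta$ be positive semidefinite. Suppose that $A$ has rank $K$, its nonzero eigenvalues are at least $2\lambda>0$, and $\|\Delta\|\le\lambda$. Let $P$ and $\widehat P$ be the orthogonal projections onto the range of $A$ and onto the span of $K$ leading eigenvectors of $S$. Then the $K$ largest eigenvalues of $S$ are at least $\lambda$, and*

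$$\|\widehat P-P\|\le\frac{2\|\Delta\|}\lambda,\qquad \|\widehat P-P\|_{2,\infty}\le\frac{\|\Delta\|_{2,\infty}+2\|P\|_{2,\infty}\|\Delta\|}\lambda .$$

**Proof.** Weyl's inequality gives the first claim and $\|S(I-\widehat P)\|\le\|\Delta\|$. The matrix $G=(\widehat PS\widehat P)^+$ satisfies $SG=\widehat P$ and $\|G\|\le1/\lambda$. Hence both

$$(I-P)\widehat P=(I-P)\Delta G\qquad\text{and}\qquad P(I-\widehat P)=A^+(S-\Delta)(I-\widehat P)$$

have spectral norm at most $\|\Delta\|/\lambda$. Their difference is $\widehat P-P$, which proves the spectral bound. Writing this difference as $\Delta G-P\{\Delta G+P(I-\widehat P)\}$ proves the row bound. $\square$

**Lemma A.3.** *For $k=1,2$, let $T_k$ be symmetric with eigenvalues in $[a,a']$, where $a>0$. Let $A_k$ be positive semidefinite with nonzero eigenvalues at least $\lambda>0$, and let $P_k$ be the orthogonal projection onto its range. Then, with $C$ depending only on $a$ and $a'$,*

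$$\|(A_1+T_1)^{-1}-(A_2+T_2)^{-1}\|\le C\big(\|T_1-T_2\|+\|P_1-P_2\|+\lambda^{-1}\big).$$

**Proof.** The matrices $\Omega_k=(A_k+T_k)^{-1}$ and $\Omega_kA_k=I-\Omega_kT_k$ have norm at most $C$. Thus $\|\Omega_kP_k\|=\|\Omega_kA_kA_k^+\|\le C/\lambda$. It follows that $\Omega_1P_2$ and $P_1\Omega_2$ have norm at most $C(\lambda^{-1}+\|P_1-P_2\|)$. Now use

$$\Omega_1-\Omega_2=\Omega_1(T_2-T_1)\Omega_2+(\Omega_1P_2)(A_2\Omega_2)-(\Omega_1A_1)(P_1\Omega_2).\qquad\square$$

**Proof of Lemma 2.1(i).** Throughout the proof of Lemma 2.1, inequalities between random quantities hold w.h.p. Put $\eta=\varepsilon+\|R\|_{\max}$. Assumption A and Lemma A.1(ii) give

$$\eta=o_P(n^{-1/4}),\qquad\text{and hence}\qquad \eta^2\le n^{-1/2}\le\varepsilon. \tag{A.3}$$

By Lemma A.1(i) and (ii), $\|S_u-\Sigma_u\|_{\max}\le C\rho+\|\bar u\|_{\max}^2\le C\rho$. Together with Assumptions B and C, this yields

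$$\|S_u\|_{2,\infty}\le\|\Sigma_u\|+C\sqrt p\,\rho\le C\sqrt p\,\varepsilon,\qquad \|P\|_{2,\infty}^2=\max_iP_{ii}\le\frac{Kc_2^2}{c_0p}. \tag{A.4}$$

Decompose $S=A+\Delta$, where

$$A=B^\top S_fB,\qquad \Delta=RB+(RB)^\top+S_u .$$

By the law of large numbers, $S_f\to\Sigma_f$ in probability. So $A$ has the same range as $P$, and its nonzero eigenvalues lie in $[2cp,Cp]$. Next, $\|RB\|_{\max}\le C\eta$. Also $\|RB\|\le Cp\rho$ by Lemma A.1(iii), and $\|S_u\|\le\sqrt p\,\|S_u\|_{2,\infty}$. Therefore $\|\Delta\|\le Cp\varepsilon$ and $\|\Delta\|_{2,\infty}\le C\sqrt p\,\eta$. Lemma A.2 with $\lambda=cp$ proves (i), and also

$$\|\widehat P-P\|_{2,\infty}\le C\eta/\sqrt p.\qquad\square \tag{A.5}$$

**Proof of Lemma 2.1(ii).** Since $(I-P)Y_*=(I-P)U_*$, the error in the residuals is

$$D:=\widehat U-U_*=(P-\widehat P)Y_*-PU_*. \tag{A.6}$$

We have $\|Y_*\|^2=n\|S\|\le Cnp$ and $P=P^2$. Hence (A.3)–(A.5) and Lemma A.1(iii) give

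$$\|D\|_{2,\infty}\le C\sqrt n\,\eta+\|P\|_{2,\infty}\|PU_*\|=o_P(n^{1/4}). \tag{A.7}$$

Multiplying (A.6) by $U_*^\top/n$ gives $DU_*^\top/n=(P-\widehat P)(RB+S_u)^\top-PS_u$, where $\|RB+S_u\|_{2,\infty}\le C\sqrt p\,\eta$. Consequently,

$$\|\widehat\Sigma_u-S_u\|_{\max}\le\frac2n\|DU_*^\top\|_{\max}+\frac1n\|D\|_{2,\infty}^2\le C\eta^2+2\|PS_u\|_{\max}+o_P(n^{-1/2}). \tag{A.8}$$

By (A.4), $\|PS_u\|_{\max}\le C\varepsilon$. So the right side is at most $C\varepsilon$ by (A.3). Since $\|S_u-\Sigma_u\|_{\max}\le C\rho$, (ii) follows. $\square$

**Proof of Lemma 2.1(iii).** For $x\in\mathbb R^n$, let $|x|_r=(n^{-1}\sum_t|x_t|^r)^{1/r}$ and $\operatorname{sd}(x)=|x-\bar x\mathbf 1_n|_2$. Then $|\operatorname{sd}(x)-\operatorname{sd}(x')|\le|x-x'|_2$. Let $U_i$ and $\widehat U_i$ be the rows of $U$ and $\widehat U$, with products taken entrywise, so that $\widehat\theta_{ij}=\operatorname{sd}(\widehat U_i\widehat U_j)^2$.

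By Lemma A.1(i), $\max_i|U_i|_4=O_P(1)$ and $\max_{i,j}|\operatorname{sd}(U_iU_j)^2-\theta_{ij}|=o_P(1)$. Since $\sum_tx_t^4\le(\sum_tx_t^2)^2$, (A.7) gives

$$\max_i|\widehat U_i-U_i|_4\le n^{-1/4}\|D\|_{2,\infty}+\|\bar u\|_{\max}=o_P(1).$$

By the Cauchy–Schwarz inequality, uniformly in $i$ and $j$,

$$|\operatorname{sd}(\widehat U_i\widehat U_j)-\operatorname{sd}(U_iU_j)|\le|\widehat U_i-U_i|_4\,|\widehat U_j|_4+|U_i|_4\,|\widehat U_j-U_j|_4=o_P(1).$$

As the $\theta_{ij}$ are bounded, (iii) follows. $\square$

**Proof of Theorem 2.1.** By Lemma 2.1, there is a constant $C_0$ such that w.h.p. $|\widehat\sigma_{ij}-\sigma_{ij}|\le C_0\varepsilon$ and $c_0/4\le\widehat\theta_{ij}\le4c_1$ for all $i,j$. Put $\varpi_0=4C_0/\sqrt{c_0}$. On this event, for fixed $\varpi\ge\varpi_0$, every threshold lies in $[2C_0\varepsilon,C\varepsilon]$.

If an entry is kept, its error is at most $C_0\varepsilon$, and $|\sigma_{ij}|\ge C_0\varepsilon$. If it is set to zero, its error is $|\sigma_{ij}|$, and $|\sigma_{ij}|\le C\varepsilon$. In both cases,

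$$|\widehat\sigma_{ij}^\tau-\sigma_{ij}|\le C\min(|\sigma_{ij}|,\varepsilon).$$

The spectral norm of a symmetric matrix is at most its largest absolute row sum, so (2.2) completes the proof. $\square$

**Proof of Theorem 2.2.** Take

$$(A_1,T_1)=(\widehat PS\widehat P,\widehat\Sigma_u^\tau),\qquad (A_2,T_2)=(B^\top\Sigma_fB,\Sigma_u).$$

By Theorem 2.1 and Lemma 2.1(i), the hypotheses of Lemma A.3 hold w.h.p. with $[a,a']=[c_0/2,2c_1]$, $\lambda=cp$, $P_1=\widehat P$ and $P_2=P$. Then $\widehat\Sigma_y$ is positive definite and

$$\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|\le C(\kappa+\varepsilon+p^{-1})\le C\kappa.\qquad\square$$

**Proof of Theorem 2.3.** Let each of $(\widehat x,x)$ and $(\widehat z,z)$ be either $(\bar y,\mu)$ or $(\mathbf 1_p,\mathbf 1_p)$. By Lemma A.1(iii), w.h.p. all four vectors have norm at most $C\sqrt p$, while $\|\widehat x-x\|$ and $\|\widehat z-z\|$ are at most $\sqrt p\,\rho$. Hence, w.h.p.,

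$$|\widehat x^\top\widehat\Sigma_y^{-1}\widehat z-x^\top\Sigma_y^{-1}z|\le Cp\,\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|+Cp\rho\,\|\Sigma_y^{-1}\|\le Cp\kappa.\qquad\square$$

The three theorems are now proved. It remains to give the example.

**Proof of Proposition 2.1.** By increasing $q$ if necessary, assume $4\gamma<q<4\gamma+4$. Let $p=\lfloor n^\gamma\rfloor$, $K=1$ and $B=\mathbf 1_p^\top$, and let the $f_t$ be symmetric random signs. Put $b=n^{1/4}\log n$. Let the $u_{it}$ be independent, equal to $b$ or $-b$ with probability $b^{-q}/2$ each, and otherwise uniform on $[-1,1]$.

Then $E|u_{it}|^q\le2$ and $\Sigma_u=\sigma^2I$ with $\sigma^2=1/3+o(n^{-1/2})$. Also $\theta_{ii}\to4/45$, and $\theta_{ij}\to1/9$ for $i\ne j$. The assumptions hold with $\kappa=\varepsilon$, which is of order $\sqrt{\log n/n}$. The number $\delta=b^2/n$ satisfies $\delta/\kappa\to\infty$.

Parts (ii) and (iii) of Lemma A.1 remain valid, as $q>4\gamma$. Inequality (A.1) with $h=b^2$ gives $\|S_u-\Sigma_u\|_{\max}\le C\varepsilon\log^3n$ w.h.p. Since $\varepsilon\log^3n=o(n^{-1/4})$, the derivation of (A.3)–(A.8) applies with $\varepsilon\log^3n$ in place of $\varepsilon$. Moreover,

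$$\|PS_u\|_{\max}\le n^{-1}\|P\|_{2,\infty}\|PU_*\|\,\|U_*\|_{2,\infty}=O_P(p^{-1/2}).$$

As $\gamma>1$, (A.8) yields $\|\widehat\Sigma_u-S_u\|_{\max}=o_P(n^{-1/2})$.

Since $nb^{-q}\to0$ and $npb^{-q}\to\infty$, w.h.p. at least three rows of $U$ contain exactly one entry $\pm b$. In the first three such rows, these entries lie in different columns w.h.p. Given their positions, the other entries of these rows are independent and uniform on $[-1,1]$. The corresponding $3\times3$ block of $S_u-\sigma^2I$, and hence of $\widehat\Sigma_u-\sigma^2I$, is therefore $\delta I_3+O_P(n^{-1/2})$.

Thresholding does not enlarge the off-diagonal entries of this block. Each diagonal entry is either unchanged or becomes $-\sigma^2$. So w.h.p. the block, and hence $\widehat\Sigma_u^\tau-\sigma^2I$, has three singular values at least $\delta/2$. This proves the claim about Theorem 2.1.

Since $\widehat PS\widehat P$ has rank at most one, $\widehat\Sigma_y$ then has two eigenvalues at distance at least $\delta/2$ from $\sigma^2$. If its inverse exists, $\widehat\Sigma_y^{-1}-\sigma^{-2}I$ thus has two singular values at least $c\delta$. But $\Sigma_y^{-1}-\sigma^{-2}I$ has rank one, so $\|\widehat\Sigma_y^{-1}-\Sigma_y^{-1}\|\ge c\delta$. $\square$
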